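\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\sump}{\sideset{}{'}\sum}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{propos}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{defini}{Definition}
\newtheorem{assump}{Assumption}

\title{What the Capacity Signal of AIMD Reveals in Distributed Heterogeneous Resource Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the randomized additive-increase multiplicative-decrease (AIMD) scheme for sharing several divisible resources, agents send no messages to one another, and a central agent broadcasts one bit whenever a resource is full. The scheme is therefore regarded as private. We determine what the times of these broadcasts reveal. For almost every initial allocation, $O(n^2)$ broadcasts identify, with high probability, the allocations and decisions of all $n$ agents up to their names. If the agents average over a finite window of any length, the times determine the cost functions everywhere, up to constants and relabeling, even under bounded timing noise of any size. If they average with gain $k^{-\gamma}$, $0<\gamma<1$, the times determine the optimum and the first $1+\lfloor 1/\gamma\rfloor$ derivatives of smooth strongly convex costs at that point, and nothing else. For the long-term average, under an explicit curvature condition, they determine exactly the optimum and the gradients and Hessians there.
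\end{abstract}

\section{Introduction}
Agents that share scarce resources often want a socially optimal allocation without disclosing what an allocation costs them. The AIMD scheme of Alam, Shorten, Wirth and Yu \cite{ASWY} is designed for this situation. In their study of its finite-averaging form, Alam, Wirth, Yu and Shorten \cite{AWYS} call it privacy-preserving, since the central agent sees neither individual allocations nor costs. They also note that the time between two steps is random. We ask what that random time gives away. Our observer knows the public parameters and records when each one-bit signal is sent. The central agent, every participant and every eavesdropper can do this.

The scheme extends the single-resource algorithm of \cite{Wirth}. Demands grow linearly until a resource is full, and each agent then backs off with a probability computed from its marginal cost at its average allocation. Convergence of the long-term averages for several resources is treated in \cite{AWY}. Ferraro et al.\ \cite{Ferraro} found an error in the contraction argument of \cite{AWYS} and proved ergodicity after forcing the resources to synchronize. We keep the resources unsynchronized and use neither ergodicity result. The closest work on privacy is \cite{ASR}, which adds noise to a derandomized variant because an adversary who obtains an agent's allocations may infer its derivatives. Our observer is given no allocations.

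Two other lines of work are related. Recovering fixed numbers from sums over unknown subsets is the hidden subset sum problem \cite{NS,CG}, and such reconstructions have been used against secure aggregation \cite{Lam,YJBL}. In AIMD each unknown subset also changes the hidden numbers. In stochastic approximation, Lai and Robbins \cite{LR} showed that a fully observed Robbins--Monro trajectory gives a consistent estimate of the slope at the root. The disclosure of Hessians below is of the same nature.

Our contribution is an exact description of what is disclosed. Theorem \ref{th:decode} recovers the individual allocations and decisions from $O(n^2)$ signals, and from the optimal order $n$ for almost every decrease factor. Theorem \ref{th:finite} shows that finite averaging hides only additive constants and names, even when the time stamps are noisy. Theorem \ref{th:jet} shows that a growing memory discloses a definite finite number of derivatives at the optimum. Costs that agree to this order cannot be told apart with certainty even from the whole infinite record. Thus it is the length of the agents' memory that limits what can be learned. We know of no earlier result on either side of this question.

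\section{Problem formulation}
There are $n\ge2$ agents and $m\ge1$ divisible resources. We choose units so that every capacity is one.

\subsection{Notation and assumptions}
Write $\underline n=\{1,\dots,n\}$. In $\R^n$, let $\one_i$ be the basis vectors, $\one$ their sum, $V=\one^\perp$, and $\Pi=I-\one\one^\top/n$. The norm $|\cdot|$ is Euclidean, and $c,C$ are positive constants that may change. Let $\Sigma$ be the standard simplex and $\X=\Sigma^m$. For $x\in\X$, agent $i$ holds the amount $x_i^j$ of resource $j$, and we put $x^j=(x_i^j)_i$ and $x_i=(x_i^j)_j$. The agents wish to minimize the social cost $F(x)=\sum_i f_i(x_i)$ over $\X$. Gradients of $F$ are taken in $\R^{nm}$.

\begin{assump}[Cost functions]\label{as:1}
Each $f_i:[0,1]^m\to\R$ is continuously differentiable and strictly convex. For public constants $\Gamma^j>0$, the back-off probabilities
\begin{equation}\label{eq:lambda}
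\lambda_i^j(x)=\frac{\Gamma^j}{x_i^j}\,\frac{\partial F}{\partial x_i^j}(x)
\end{equation}
extend continuously to $\X$ and lie in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$.
\end{assump}

A \emph{relabeling} $\sigma=(\sigma^1,\dots,\sigma^m)$ permutes the agents separately on each resource, by $(\sigma x)^j_{\sigma^j(i)}=x^j_i$. Let $\mathsf P_{F,x}$ be the law of the observer's infinite record when the social cost is $F$ and the initial allocation is $x$.

\begin{defini}[Separated and confusable costs]
We call $F$ and $\tilde F$ \emph{separated} if one Borel set of records has probability one under $\mathsf P_{F,x}$ and zero under $\mathsf P_{\tilde F,\tilde x}$, for all $x,\tilde x\in\X$. We call them \emph{confusable} if, for some relabeling $\sigma$ and every $x$, the laws $\mathsf P_{F,x}$ and $\mathsf P_{\tilde F,\sigma x}$ have the same null sets.
\end{defini}

Note that $\sigma x=x$ when the agents start from equal shares. Confusability excludes every test that is almost surely correct. It is weaker than differential privacy.

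\begin{prob}[Identification problem]
Decide
\begin{itemize}
\item[(i)] whether the record determines the individual allocations and decisions, and
\item[(ii)] which pairs of social costs are separated and which are confusable.
\end{itemize}
\end{prob}

\section{Multi-resource allocation algorithm and its signal}
We use the model of \cite{AWYS}. Resource $j$ has an increase rate $\alpha^j>0$ and a decrease factor $\beta^j\in(0,1)$. Its $k$th capacity event occurs at time $t_k^j$, where $t^j_0=0$, with allocation $x^j(k)\in\Sigma$. The \emph{decision} $b^j(k)\in\{0,1\}^n$ marks the agents that back off. With $\Psi^j=(1-\beta^j)/(n\alpha^j)$,
\begin{align}
x^j(k+1)&=A^j(b^j(k))\,x^j(k),\qquad A^j(b)=I-(1-\beta^j)\Pi\diag(b),\label{eq:dyn}\\
t^j_{k+1}-t^j_k&=\Psi^j\,b^j(k)^\top x^j(k).\label{eq:gap}
\end{align}
The decision $0$ causes an immediate new event. The \emph{full back-off} $\one$ causes the longest possible gap, $\Psi^j$.

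At each event the average of that resource is updated by one of the rules
\begin{align}
\bar x^j(k)&=\frac1T\sum_{l=0}^{T-1}x^j(k-l),\label{eq:window}\\
\bar x^j(k)&=(1-a_k)\bar x^j(k-1)+a_kx^j(k),\qquad a_k=(k+1)^{-\gamma},\quad 0<\gamma\le1.\label{eq:gain}
\end{align}
Rule \eqref{eq:window}, with $x^j(k)=x^j(0)$ for $k<0$, is finite averaging. Rule \eqref{eq:gain} with $\gamma=1$ is the long-term average. Both appear in \cite{AWYS}. The exponents $\gamma<1$ give an intermediate memory of about $k^\gamma$ events.

Events are processed in order of time, with ties broken by the resource index. Let $\zeta^j_k\in\X$ list the current averages of all resources just after the update at event $k$ of resource $j$. Given the past, the entries of $b^j(k)$ are independent with means $\lambda_i^j(\zeta_k^j)$. Every decision has conditional probability at least $\epsilon^n$, so $t^j_k\to\infty$ almost surely.

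A \emph{run} consists of the initial allocation and all decisions. Its \emph{signal} is the array $(t_k^j)$. The record is the signal itself, except in Section \ref{sec:finite}, where we add noise. The observer knows $n$, $\alpha^j$, $\beta^j$, $\Gamma^j$ and the averaging rule. Formula \eqref{eq:lambda} also makes sense for $F\circ\sigma$. Applying $\sigma^{-1}$ to a run for $F$ gives a run for $F\circ\sigma$ with the same signal.

\section{AIMD matrices and decoding of the signal}
In this section we fix a resource and drop its index. The matrices $A(b)$ are column stochastic. On $V$ they are symmetric with spectrum in $[\beta,1]$, so they are invertible, and $A(\one)=\beta I$ on $V$. For a permutation matrix $\sigma$, direct calculation gives
\begin{equation}\label{eq:left}
A(\sigma b)\sigma=\sigma A(b),\qquad b^\top A(b)=\Big(\beta+(1-\beta)\frac{\one^\top b}{n}\Big)b^\top .
\end{equation}
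A \emph{word} is a finite sequence $w=(b_0,\dots,b_{N-1})$ of decisions, and $A(w)=A(b_{N-1})\cdots A(b_0)$. The word $[b]^p$ repeats $b$ exactly $p$ times. We first show that both the allocation and the clock can be steered.

\begin{lem}[Steering]\label{lem:steer}
Let $U\subset\Sigma$ be non-empty and relatively open, and let $\delta>0$.
\begin{itemize}
\item[(i)] Some word $w$ satisfies $A(w)\Sigma\subset U$.
\item[(ii)] There is $D_0$ such that, for every $D\ge D_0$, some word of length at most $D_0+D/\Psi$ maps $\Sigma$ into $U$ and, from every starting point, lasts for a time within $\delta$ of $D$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Put $\rho=\beta+(1-\beta)/n$ and $\theta=(1-\beta)/(n\rho)<1$. Choose $z(0)\in U$ with positive entries. Let $i_l$ be the position of a smallest entry of $z(l)$, and set $z(l+1)=A(\one_{i_l})^{-1}z(l)$. This step moves the amount $\theta\min_i z_i(l)$ from every other entry to entry $i_l$. Hence $z(l)$ stays in $\Sigma$ and stays positive.

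Let $S$ be the set of indices chosen infinitely often, and suppose $S\ne\underline n$. An entry outside $S$ eventually only loses, so $\sum_l\min_i z_i(l)<\infty$. Then $z(l)$ converges, and its entries in $S$ tend to zero. But their sum is positive and eventually increasing. Thus $S=\underline n$.

Next let $v(0)\in V$ and $v(l+1)=A(\one_{i_l})v(l)$. The usual argument for paracontractions \cite{EKN} shows that $v(l)\to0$. Indeed, $A(\one_i)$ fixes $v\in V$ if $v_i=0$, and strictly shortens it otherwise. Suppose $v\neq0$ is a limit point, so that $|v(l)|\downarrow|v|$. Once $v(l)$ is close to $v$, steps with $v_{i_l}=0$ keep it close. The first step with $v_{i_l}\ne0$ then takes its norm below $|v|$, a contradiction.

By transposition, $A(\one_{i_0})\cdots A(\one_{i_{l-1}})\to0$ on $V$. The image of $\Sigma$ under this product contains $z(0)$, and its diameter tends to zero.

(ii) From $\one/n$, the word $[\one_1]^l$ lasts for $d_l=\frac\Psi n(1+\rho+\dots+\rho^{l-1})$. These numbers are bounded and distinct. The closed semigroup that they generate in $\R/\Psi\mathbb Z$ is an infinite closed subgroup, hence the whole circle. Choose finitely many sums $d_{l_1}+\dots+d_{l_s}$ that form a $\delta/2$-net of it. With $w$ from (i), consider
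\[
[\one]^{p+R}\,[\one_1]^{l_1}\,[\one]^R\cdots[\one_1]^{l_s}\,[\one]^R\,w .
\]
Uniformly in the starting point, this word lasts for
\[
(p+(s+1)R)\Psi+d_{l_1}+\dots+d_{l_s}+d_w+O(\beta^R),
\]
where $d_w$ is the duration of $w$ from $\one/n$. Fix $R$ large. For each large $D$, choose the sum and $p\geq 0$ to match $D$.
\end{proof}

Let $M(w)$ be the $N\times n$ matrix with rows $b_k^\top A(b_{k-1})\cdots A(b_0)$. By \eqref{eq:gap}, the word $w$ started at $x$ produces the gaps $\Psi M(w)x$. We call $x\in\Sigma$ \emph{generic} if its entries are linearly independent over $\mathbb Q(\beta)$. Almost every $x$ is generic, and each $A(b)$ preserves genericity.

\begin{defini}[Identifying word]
A word $w$ is identifying if $M(w)$ has rank $n$ and, whenever $M(w')L=M(w)$ for a word $w'$ and a real matrix $L$, the matrix $L$ is a permutation and $w'=Lw$ letter by letter.
\end{defini}

\begin{lem}[Exceptional allocations]\label{lem:hyper}
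Let $w$ be identifying. There is a finite union $\mathcal H_w$ of linear hyperplanes, containing no generic point, such that for $x\notin\mathcal H_w$:
\begin{itemize}
\item[(i)] $M(w')x'=M(w)x$ implies $(x',w')=(\sigma x,\sigma w)$ for a permutation $\sigma$;
\item[(ii)] the $2^n$ numbers $b^\top x$ are distinct.
\end{itemize}
\end{lem}
\begin{proof}
For each $w'$ such that the range of $M(w')$ does not contain that of $M(w)$, choose $v\in\mathbb Q(\beta)^N$ with $v^\top M(w')=0\ne v^\top M(w)$. Put the hyperplanes $v^\top M(w)x=0$ and $(b-b')^\top x=0$, $b\ne b'$, in $\mathcal H_w$. Outside $\mathcal H_w$, the equation in (i) forces $M(w)=M(w')L$ for some $L$. Then $L$ is a permutation and $M(w')$ has rank $n$, so $x'=Lx$.
\end{proof}

The counting in the next proof follows the idea of Odlyzko \cite{Odl} for sign vectors in a random subspace.

\begin{lem}[Random words identify]\label{lem:random}
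Let $N\ge N_1\ge 8n/\epsilon$. The word $w$ formed by the first $N$ decisions fails to be identifying with probability at most
\[
e^{-\epsilon N_1/8}+K(1-\epsilon^2)^{N-N_1},
\]
where (i) $K=2^{nN_1}$ for every $\beta$, and (ii) $K=2^n$ if $\beta$ is transcendental.
\end{lem}
\begin{proof}
Given the past, a decision $b$ satisfies
\begin{equation}\label{eq:elem}
\begin{aligned}
\PP(v^\top b\ne0)&\ge\epsilon &&\text{if } v\ne0,\\
\PP(v^\top b\notin\{0,1\})&\ge\epsilon^2 &&\text{if } v\notin\{0,\one_1,\dots,\one_n\}.
\end{aligned}
\end{equation}
For the first bound, vary one bit on which $v$ is non-zero. The second is clear if $v$ has only one non-zero entry. Otherwise, varying two such bits gives at least three values of $v^\top b$.

While the rows of $M(w)$ seen so far annihilate some $z\ne0$, the first bound, with $v=A(b_{k-1})\cdots A(b_0)z$, shows that the next row raises the rank with probability at least $\epsilon$. By Chernoff's bound, the first $N_1$ rows have rank $n$ except with probability $e^{-\epsilon N_1/8}$. The same holds for the matrix $B$ with rows $b_k^\top$.

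(i) Condition on the history up to these $N_1$ rows, and assume they have rank $n$. Each of the $2^{nN_1}$ prefixes of $w'$ admits at most one $L$, which is invertible. Put
\[
L_0=L,\qquad L_{k+1}=A(b'_k)L_kA(b_k)^{-1}.
\]
Row $k$ of $M(w')L=M(w)$ says that $b_k'=L_k^{-\top}b_k$. Thus the prefix has at most one continuation, and $L_k$ is known before $b_k$ is drawn.

Suppose $L_{k+1}=\sigma$ is a permutation. Then $b_k'^\top A(b_k')^{-1}\sigma=b_k^\top A(b_k)^{-1}$. By \eqref{eq:left}, the binary vectors $b_k'$ and $\sigma b_k$ are positive multiples of each other. They are therefore equal, and $L_k=\sigma$. Consequently, if $L$ is not a permutation, no $L_k$ is one. Some row of $L_k^{-\top}$ then lies outside $\{0,\one_1^\top,\dots,\one_n^\top\}$. By \eqref{eq:elem}, each further step rules out this candidate with probability at least $\epsilon^2$. If $L$ is a permutation, induction gives $L_k=L$ and $w'=Lw$. A union bound finishes the proof.

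(ii) Once $B$ has $n$ independent rows, at most $2^n$ vectors $v$ can make $Bv$ binary. By \eqref{eq:elem}, outside an event of the stated probability, $B$ has rank $n$ and the only binary vectors in its range are zero and its columns.

The entries of $M(w)$ are polynomials in $\beta$ with rational coefficients, and at $\beta=1$ they reduce to those of $B$. Since $\beta$ is transcendental, $M(w)$ has rank $n$. Let $M(w')L=M(w)$, and let $B'$ have rows $b_k'^\top$. Then $M(w')$ and $[M(w)\ M(w')]$ have rank $n$. The minors of order $n+1$ of the latter vanish as polynomials, so $[B\ B']$ has rank $n$. Each column of $B'$ is thus zero or a column of $B$. A zero column $i$ would give $M(w')\one_i=0$, and equal columns $i,l$ would give $M(w')(\one_i-\one_l)=0$. Hence $w'=\sigma w$ for a permutation $\sigma$, and $L=\sigma$.
\end{proof}

\begin{thm}[Decoding]\label{th:decode}
Under either averaging rule, let the initial allocation of a resource be generic.
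\begin{itemize}
\item[(i)] With probability at least $1-2e^{-n}$, its first $N=\lceil10n^2/\epsilon^3\rceil$ gaps determine its initial allocation and its first $N$ decisions, up to one permutation of the agents. For transcendental $\beta$, the same holds with $N=\lceil7n/\epsilon^2\rceil$.
\item[(ii)] Almost surely, its event times determine all its allocations and decisions, up to one permutation.
\end{itemize}
\end{thm}
\begin{proof}
(i) Use Lemmas \ref{lem:hyper} and \ref{lem:random} with $N_1=\lceil8n/\epsilon\rceil$. As $n\ge2$ and $\epsilon\le1/2$, the two choices give $\epsilon^2(N-N_1)\ge n(N_1+1)$ and $\epsilon^2(N-N_1)\ge2n$, respectively.

(ii) The bound in Lemma \ref{lem:random} can be made arbitrarily small, so almost surely some prefix is identifying. Later allocations are generic, so each later gap determines its decision.
\end{proof}

Fewer than $n-1$ gaps cannot determine a generic point of $\Sigma$, even if the decisions are known. The order $n$ in (i) is therefore optimal.

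\section{Privacy analysis of finite averaging}\label{sec:finite}
In this section the agents use \eqref{eq:window}. The \emph{configuration} at a given time lists, for each resource, its last $T$ allocations, the waiting time until its next event, and the allocation at that event. Together with the costs, it determines the law of the future.

\begin{lem}[Recurrence]\label{lem:rec}
From any configuration, almost surely, $\zeta^j_k\in U$ for infinitely many $k$, for every $j$ and every non-empty open $U\subset\X$. Moreover, $\nabla F$ on $\X$ can almost surely be computed from the allocations, decisions and event times.
\end{lem}
\begin{proof}
It suffices to treat a countable base of sets $U=\prod_lU^l$. Fix a large $D$ and $\delta<\min_l\Psi^l/4$. Starting at any time $\tau$, Lemma \ref{lem:steer} gives words of bounded length with the following effect. Each resource $l\ne j$ reaches $U^l$ within $\delta$ of time $\tau+D-\Psi^l/2$ and then follows $[0]^{T-1}\one$. Resource $j$ reaches $U^j$ within $\delta$ of time $\tau+D$ and then follows $[0]^{T-1}$.

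The zeros fill each window with the current allocation. The full back-offs keep the other resources waiting until resource $j$ has arrived. Its next decision is thus taken at a point of $U$. These words are followed with conditional probability bounded below, so this happens infinitely often.

By the martingale law of large numbers, the frequency with which agent $i$ backs off at the events with $\zeta_k^j\in U$ has all its limit points between $\inf_U\lambda^j_i$ and $\sup_U\lambda^j_i$. Shrinking $U$ recovers $\lambda_i^j$, and \eqref{eq:lambda} gives $\nabla F$.
\end{proof}

With exact times and a generic start, Theorem \ref{th:decode} and Lemma \ref{lem:rec} reconstruct $\nabla F$ up to a relabeling. One might suspect that this depends on infinite precision. We therefore let the record be $(t_k^j+\eta_k^j)_{j,k}$. The errors $\eta^j_k$ are independent of each other and of the run, and they have a common known law with bounded support. They may be zero, or far larger than the gaps.

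\begin{thm}[Finite averaging discloses the costs]\label{th:finite}
Let $T\ge1$, and let $F,\tilde F$ satisfy Assumption \ref{as:1}.
\begin{itemize}
\item[(i)] If $\nabla F=\nabla(\tilde F\circ\sigma)$ on $\X$ for a relabeling $\sigma$, then $\mathsf P_{F,x}=\mathsf P_{\tilde F,\sigma x}$ for all $x$.
\item[(ii)] Otherwise $F$ and $\tilde F$ are separated.
\end{itemize}
\end{thm}
\begin{proof}
Part (i) follows by relabeling the run. For (ii), we build a test that follows a recognizable pattern of event times, and then average out the errors.

\emph{Step 1: a pattern.} For each $j$ choose an identifying word $w^j$, a generic $z^j\in\Sigma$ and $\theta_j\in(0,\Psi^j)$. In the reference pattern, resource $j$ has an event at time $\theta_j-\Psi^j$ with allocation $z^j$, and then follows $[\one]^2w^j[\one]^{p_j}$. Number its events $-1,0,\dots,\ell_j$. Event $0$ is at time $\theta_j$, and $w^j$ starts at event $1$.

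By avoiding countably many values of each $\theta_j-\theta_l$, we ensure that events of different resources never coincide, whatever decisions are taken. Choose a large time $t^*$ and $p_j\ge T$ such that $t^*$ lies strictly between events $\ell_j-1$ and $\ell_j$ for every $j$. Let $\mathbf c$ be the configuration at time $t^*$.

\emph{Step 2: a test.} No $\nabla(F\circ\sigma)$ equals any $\nabla(\tilde F\circ\sigma')$ on $\X$. By Lemma \ref{lem:rec}, each law of the decisions from $\mathbf c$ in the first finite family is singular to each law in the second. Hence there are $N$ and an event $\mathcal E$, depending on the next $N$ decisions, with probability above $3/4$ under every $F\circ\sigma$ and below $1/4$ under every $\tilde F\circ\sigma$. Since there are no ties, the order of these decisions is locally constant in the configuration, and their probabilities are continuous at $\mathbf c$. The bounds $2/3$ and $1/3$ therefore hold in a neighborhood of $\mathbf c$.

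\emph{Step 3: reading the test from times.} For a time $\tau$ and indices $k_j$, consider the block
\[
Z=\big(t^j_{k_j+l}-\tau\big)_{j\in\underline m,\ 1\le l\le\ell_j+N}.
\]
Call its entries with $l\le\ell_j$ the head. By Lemma \ref{lem:hyper} and genericity, only the reference allocations and decisions, and their relabelings, produce the reference head. There are finitely many words of each length, and $\Sigma$ is compact. So, if the head is close enough to the reference head, then after a relabeling the configuration at time $\tau+t^*$ is as close to $\mathbf c$ as we wish.

By genericity, the finitely many continuations of the pattern by $N$ decisions per resource give distinct blocks. Let $\chi$ be a bounded continuous function equal to $1$ near the blocks for which $\mathcal E$ occurs and to $-1$ near the others. Let $\psi$ be a continuous function of the head, with values in $[0,1]$, equal to $1$ near the reference head, and with sufficiently small support. Put $\varphi=\psi\chi$. Whenever $\psi(Z)>0$, Step 2 applies to the relabeled run, and $\chi(Z)=\pm1$ tells whether $\mathcal E$ occurs in it.

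\emph{Step 4: sampling blocks.} Shift the errors so that their support lies in $[-\Delta,0]$ and contains $0$. For a large constant $H$ and $q\ge1$, put
\[
\tau_q=qH,\qquad k_j(q)=\min\{k:t_k^j+\eta_k^j>\tau_q\},
\]
and let $Z_q$ be the corresponding block of true times. Since $\tau_q<t^j_{k_j(q)}\le\tau_q+\Delta+\Psi^j$, its entries lie in $[0,H/2]$.

By Lemma \ref{lem:steer}, given the run up to time $\tau_q-H/2$, the run follows the pattern shifted by $\tau_q$, to a fixed high accuracy, with probability bounded below. Suppose this happens and, for each $j$, the error at event $0$ of the pattern exceeds $-\theta_j/2$. Then that event has index $k_j(q)$, and $\psi(Z_q)=1$. The errors are independent of the run. Thus, for some $c_0>0$, under both costs and from every start,
\[
\liminf_{Q\to\infty} Q^{-1}\sum_{q\le Q}\psi(Z_q)\ge c_0\quad\text{almost surely.}
\]

Now condition on all the errors. The value $\psi(Z_q)$ is known at time $\tau_q+t^*$, because it vanishes unless event $k_j(q)+\ell_j$ is then the next event of each resource $j$. Given the run up to that time, $\varphi(Z_q)$ has mean at least $\psi(Z_q)/3$ under $F$ and at most $-\psi(Z_q)/3$ under $\tilde F$. By the martingale law of large numbers, the averages of $\varphi(Z_q)$ have lower limit at least $c_0/3$ under $F$ and upper limit at most $-c_0/3$ under $\tilde F$.

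\emph{Step 5: removing the errors.} Choose a polynomial $g$ within $c_0/6$ of $\varphi$ on the cube that contains the blocks. For a vector $\eta$ of independent errors, the map $p\mapsto\EE\,p(\cdot+\eta)$ on polynomials is the identity plus a map that lowers degree. So there is a polynomial $g^\sharp$ with $\EE\,g^\sharp(z+\eta)=g(z)$.

Let $\hat Z_q$ be the recorded version of $Z_q$. Given the run and the errors with indices at most $k_j(q)$, the errors in $\hat Z_q$ still have their original law. Their indices are smaller than $k_j(q+1)$. Hence $g^\sharp(\hat Z_q)-g(Z_q)$ are bounded martingale differences. The event
\[
\liminf_{Q\to\infty} Q^{-1}\sum_{q\le Q}g^\sharp(\hat Z_q)>0
\]
depends only on the record, and it separates $F$ from $\tilde F$.
\end{proof}

When the costs couple the resources, the observer can also link an agent's activity across them.

\begin{corol}[Linking across resources]
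Let $n\ge3$, and suppose that no $f_i$ is a sum of two functions of complementary non-empty sets of resources. Then $F$ and $\tilde F$ are separated unless the lists $(f_i)$ and $(\tilde f_i)$ agree up to order and additive constants.
\end{corol}
\begin{proof}
In case (i) of Theorem \ref{th:finite}, we have $\partial_jf_i(x_i)=\partial_j\tilde f_{\sigma^j(i)}((\sigma x)_{\sigma^j(i)})$ on $\X$. If $\sigma^l(i)\ne\sigma^j(i)$, the right side depends on resource $l$ only through the share of an agent other than $i$. Hold that share at zero, and trade resource $l$ between $i$ and a third agent. This shows that $\partial_jf_i$ does not depend on $x_i^l$. Grouping the resources by the value of $\sigma^l(i)$ thus splits $f_i$ into a sum. Hence $\sigma^1=\dots=\sigma^m$.
\end{proof}

\section{Privacy analysis of long-term averaging}
In this section the agents use \eqref{eq:gain}, the times are recorded exactly, and the initial allocation is arbitrary.

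\begin{assump}[Smoothness]\label{as:2}
Each $f_i$ is $C^\infty$ on $[0,1]^m$, with positive definite Hessian.
\end{assump}

By Assumption \ref{as:1}, $\partial_jf_i$ vanishes at $x_i^j=0$ and is positive elsewhere. Hence $\lambda$ is smooth, and the minimizer $x^*$ has positive entries. Let $\Omega$ be the diagonal matrix with entries $\partial_jf_i(x_i^*)/x_i^{*j}$, and define
\begin{equation}\label{eq:kappa}
\mu=\min_{0\ne u\in V^m}\frac{u^\top\nabla^2F(x^*)u}{u^\top\Omega u},\qquad
\kappa=\begin{cases}\gamma/2,&\gamma<1,\\ \min(\mu,1/2),&\gamma=1,\end{cases}
\qquad r=\Big\lfloor\frac1{2\kappa}\Big\rfloor .
\end{equation}
The condition $\kappa>\gamma/4$ holds for every $\gamma<1$, and for $\gamma=1$ it means $\mu>1/4$. Under it, $r=\lfloor1/\gamma\rfloor$.

Let $\Lambda^j(x)=\diag(\lambda^j(x))$, and let $P^j(x)\in\Sigma$ be proportional to $(1/\lambda_i^j(x))_i$. This is the mean allocation for frozen probabilities \cite{Wirth}. Put $G^j(x)=P^j(x)-x^j$. Since $\Lambda^jP^j$ is a multiple of $\one$,
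\begin{equation}\label{eq:grad}
\Gamma^j\,\Pi\nabla_{x^j}F=-\Pi\Lambda^jG^j .
\end{equation}
By strong convexity, $|G(x)|\asymp|x-x^*|$ on $\X$.

Let $N_j(t)$ count the events of resource $j$ up to time $t$. Let $\bar x(t)$ be the averages after all events up to that time, and put $u(t)=\bar x(t)-x^*$. Below, $t\le t'\le t+t^\gamma$ and $\ell=1+t'-t$. A prime on a sum or maximum restricts it to the events of resource $j$ in $(t,t']$. Estimates hold almost surely for large $t$, uniformly in $t'$. We write $\Ot(Y)$ for a term that is $O(t^\delta Y)$ for every $\delta>0$. The next lemma uses the Poisson equation method of stochastic approximation \cite{BMP}.

\begin{lem}[Averaging estimates]\label{lem:est}
There are bounded martingale differences $d_k^j\in V$ and constants $\nu_j>0$ such that
\begin{itemize}
\item[(i)] $N_j(t)\asymp t$ and $\lfloor(t'-t)/\Psi^j\rfloor\le N_j(t')-N_j(t)\le C(\ell+\log t)$;
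\item[(ii)] $u^j(t')-u^j(t)=\sum' a_k\big(G^j(\zeta_k^j)+d^j_k\big)+O(t^{-\gamma})$, and $\sum' a_kd_k^j=\Ot(t^{-\gamma}\sqrt\ell)$;
\item[(iii)] $N_j(t')-N_j(t)=\nu_j(t'-t)+O\big(\ell\max'|\zeta_k^j-x^*|\big)+\Ot(\sqrt\ell)$.
\end{itemize}
\end{lem}
\begin{proof}
For bounded martingale differences $y_k$, Azuma's inequality and the Borel--Cantelli lemma give, almost surely,
\begin{equation}\label{eq:azuma}
\Big|\sum_{k=p}^qy_k\Big|\le C\sqrt{(q-p+1)\log q}\qquad\text{for all large $q$ and all $p\le q$.}
\end{equation}

(i) Gaps are at most $\Psi^j$, which gives the lower bounds. A gap equals $\Psi^j$ with conditional probability at least $\epsilon^n$. Apply \eqref{eq:azuma} to the centered indicators of these events for the upper bounds.

(ii) Drop the index $j$, and let $\Lambda_k,P_k$ be the values at $\zeta_k$. Let $R_k$ be the inverse of $\Pi\Lambda_k$ on $V$. From \eqref{eq:dyn} and $\Pi\Lambda_kP_k=0$,
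\begin{equation}\label{eq:poisson}
x(k)-P_k=\frac{R_k(x(k)-x(k+1))}{1-\beta}+d_k,\qquad d_k=-R_k\Pi\big(\diag b(k)-\Lambda_k\big)x(k).
\end{equation}
By (i), the averages, and hence the $R_k$, have total variation $O(1)$ on $(t,t']$. Summation by parts shows that the first term on the right of \eqref{eq:poisson} sums to $O(1)$, and to $O(t^{-\gamma})$ with the weights $a_k$. Now sum
\[
\bar x^j(k)-\bar x^j(k-1)=a_k\big(G^j(\zeta_k)+x(k)-P_k\big)+O(a_k^2).
\]
The bound on the noise follows from \eqref{eq:azuma}, as $a_k$ is monotone.

(iii) By \eqref{eq:gap} and \eqref{eq:azuma}, $t'-t=\Psi\sum'\lambda(\zeta_k)^\top x(k)+\Ot(\sqrt\ell)$. Replace $\lambda(\zeta_k)$ by $\lambda(x^*)$, then $x(k)$ by $P_k$ using \eqref{eq:poisson}, and then $P_k$ by $x^{*j}$. This gives (iii) with $1/\nu_j=\Psi^j\lambda^j(x^*)^\top x^{*j}$.
\end{proof}

Convergence for $\gamma=1$ is the subject of \cite{Wirth,AWY}. Here we need its rate.

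\begin{lem}[Rate]\label{lem:rate}
We have $|u(t)|=\Ot(t^{-\kappa})$ and $N_j(t)=\nu_jt\,(1+\Ot(t^{-\kappa}))$.
\end{lem}
\begin{proof}
Fix $0<\delta<\gamma/2$ and take $t'=t+t^{\gamma-\delta}$. Then $\omega_j=\sum' a_k\asymp t^{-\delta}$. By Lemma \ref{lem:est}(ii), the averages move by at most $Ct^{-\delta}|u(t)|+\Ot(t^{-\gamma/2})$ during $(t,t']$. Using the same lemma again,
\[
u^j(t')=u^j(t)+\omega_jG^j(\bar x(t))+O(t^{-2\delta}|u(t)|)+\Ot(t^{-\gamma/2}).
\]
The function $(F-F(x^*))^{1/2}$ is Lipschitz on $\X$ and comparable to $|x-x^*|$. Let $E(t)$ be its value at $\bar x(t)$. By \eqref{eq:grad}, $\nabla_{x^j}F\cdot G^j=-G^{j\top}\Lambda^jG^j/\Gamma^j$. A Taylor expansion of $F$ therefore gives
\begin{equation}\label{eq:contract}
E(t')\le(1-ct^{-\delta})E(t)+\Ot(t^{-\gamma/2}).
\end{equation}
Note that $t'/t=1+t^{\gamma-1-\delta}$. Iterating \eqref{eq:contract} shows that $t^sE(t)$ is bounded whenever $0<s<\gamma/2-\delta$ and, if $\gamma=1$, also $s<c$. This settles $\gamma<1$.

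For $\gamma=1$ we have obtained $u(t)\to0$. Lemma \ref{lem:est}(iii) then gives $N_j(t)\sim\nu_jt$ and $\omega_j\sim t^{-\delta}$. Let $J=-DG(x^*)$ on $V^m$. Differentiating \eqref{eq:grad} gives $v^\top\Omega Ju=v^\top\nabla^2F(x^*)u$ for $u,v\in V^m$. Thus $J$ is self-adjoint for the inner product defined by $\Omega$, and its least eigenvalue is $\mu$. Hence
\[
-\nabla F\cdot G=(1+o(1))(Ju)^\top\Omega Ju\ge2(\mu-o(1))E^2,
\]
and \eqref{eq:contract} holds with every $c<\mu$. This proves the first claim. For the second, sum Lemma \ref{lem:est}(iii) over consecutive intervals $(s,s+s^\gamma]$.
\end{proof}

\begin{lem}[Fluctuations]\label{lem:clt}
Let $\kappa>\gamma/4$. For some $c>0$, almost surely,
\[
t^{\gamma/2}u(t+t^\gamma)=Y_t+W_t+O(t^{-c}).
\]
Here $Y_t$ is known at time $t$, and $W_t$ converges in law to a non-degenerate Gaussian vector in $V^m$. The convergence persists under conditioning on any events that are known at time $t$ and have probabilities bounded below.
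\end{lem}
\begin{proof}
Cut $(t,t']$ into pieces of length $t^{\gamma/2}$, the last possibly shorter. By Lemmas \ref{lem:est} and \ref{lem:rate}, on each piece $u$ varies by $\Ot(t^{-3\gamma/4})$, and the sum of the $a_k$ for resource $j$ is $\nu_j^{1-\gamma}\int s^{-\gamma}ds+\Ot(t^{-3\gamma/4})$. Also $G=-Ju+O(|u|^2)$, where $J=-DG(x^*)$. Put $K=\diag(\nu_j^{1-\gamma}I)J$, and regard $d^j_k$ as a vector in the $j$th factor of $V^m$. Then
\[
u(t')=u(t)-\int_t^{t'}s^{-\gamma}Ku(s)\,ds+\sum_j\sump a_kd_k^j+\Ot\big(t^{-3\gamma/4}+t^{-\gamma/4-\kappa}+t^{-2\kappa}\big).
\]
The error is $O(t^{-\gamma/2-c})$ because $\kappa>\gamma/4$. For $s\in[t,t+t^\gamma]$, the matrices $\Phi(s)=\exp(-K\int_s^{t+t^\gamma}v^{-\gamma}dv)$ and their inverses are uniformly bounded. Variation of constants gives the expansion, with
\[
Y_t=t^{\gamma/2}\Phi(t)u(t),\qquad W_t=t^{\gamma/2}\sum_j\ \sum_{t<t^j_k\le t+t^\gamma}a_k\Phi(t^j_k)d_k^j .
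\]
In the order in which events are processed, $W_t$ is a martingale sum whose increments are surely $O(t^{-\gamma/2})$.

We now find its conditional covariance. Let $S$ be the average of $x^j(k)x^j(k)^\top$ over the events in a full piece. Define $\mathcal TS=\EE[A(b)SA(b)^\top]$, where $b$ has independent entries with means $\lambda^j(x^*)$. By \eqref{eq:azuma} and Lemma \ref{lem:rate}, $S-\mathcal TS\to0$ uniformly over the pieces.

The map $\mathcal T$ has only one fixed point in the compact convex hull of $\{xx^\top:x\in\Sigma\}$. Indeed, two allocations driven by the same decisions never move apart, and their distance shrinks by $\beta^j$ at each full back-off. So $S$ converges to this fixed point. Its diagonal is positive, since a full back-off leaves every agent at least $(1-\beta^j)/n$.

By \eqref{eq:poisson}, the conditional covariance of $d_k^j$ is
\[
R_k\Pi\diag\big(\lambda^j_i(1-\lambda^j_i)x^j_i(k)^2\big)\Pi R_k^\top .
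\]
Its average over a piece therefore tends to a constant matrix $\Xi^j$ that is positive definite on $V$. With $\Xi=\diag(\nu_j^{1-2\gamma}\Xi^j)$, the sum of the conditional covariances in $W_t$ is
\[
t^\gamma\int_t^{t+t^\gamma}s^{-2\gamma}\Phi(s)\Xi\Phi(s)^\top ds+o(1).
\]
Substituting $s=t+vt^\gamma$ shows that this has a constant positive definite limit. A martingale sum with uniformly vanishing increments and such a limiting covariance is asymptotically Gaussian \cite[Corollary 3.1]{HH}. These hypotheses survive the stated conditioning.
\end{proof}

\begin{propos}[Visible functions]\label{prop:sum}
Let $h$ be smooth on $\X$ and let $j\in\underline m$.
\begin{itemize}
\item[(i)] If $h(x)=O(|x-x^*|^{r+1})$, then $\sum_kh(\zeta_k^j)^2<\infty$ almost surely.
\item[(ii)] If not, and $\kappa>\gamma/4$, then $\sum_kh(\zeta_k^j)^2=\infty$ almost surely.
\end{itemize}
\end{propos}
\begin{proof}
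(i) This follows from Lemma \ref{lem:rate}, because $t_k^j\asymp k$ and $2\kappa(r+1)>1$.

(ii) Write $h(x^*+u)=g(u)+O(|u|^{d+1})$, where $g$ is a non-zero homogeneous polynomial on $V^m$ of degree $d\le r\le1/\gamma$. The case $d=0$ is immediate. Let $k(t)$ be the first event of resource $j$ after time $t+t^\gamma$. The averages move by $\Ot(t^{-\gamma})$ between that time and this event. Hence, almost surely,
\[
t^{d\gamma/2}h(\zeta^j_{k(t)})=g(Y_t+W_t)+o(1).
\]
For $\gamma<1$ this uses $Y_t+W_t=\Ot(1)$. For $\gamma=1$ it uses that $g$ is linear and $2\kappa>1/2$.

The polynomial $g(Y_t+\cdot)$ has leading part $g$, so the norm of its coefficient vector is bounded below. Divide it by this norm to obtain $g_t$, which lies in a compact sphere of polynomials. By Lemma \ref{lem:clt}, in every weak limit of $(g_t,W_t)$ the polynomial is independent of a non-degenerate Gaussian vector. Its value at that vector is almost surely non-zero. Thus for each $\delta>0$ there is $c>0$ such that, for all large $t$,
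\[
\PP\big(h(\zeta^j_{k(t)})^2\ge ct^{-d\gamma}\big)\ge1-\delta .
\]

Suppose that, for some constant $C$, the event $\mathcal B=\{\sum_kh(\zeta_k^j)^2\le C\}$ has probability $2\delta>0$. Define $s_q$ by $s_q+s_q^\gamma=2q\Psi^j$. Then $s_q\asymp q$ and the indices $k(s_q)$ are distinct. For large $q_0$,
\[
C\ge\EE\Big[1_{\mathcal B}\sum_qh(\zeta^j_{k(s_q)})^2\Big]\ge\delta c\sum_{q\ge q_0}s_q^{-d\gamma}=\infty,
\]
a contradiction.
\end{proof}

The next lemma replaces Theorem \ref{th:decode} for starts that are not generic, such as equal shares.

\begin{lem}[Eventual decoding]\label{lem:eventual}
Almost surely there is $k_0$ such that every run with the same signal agrees with a relabeling of the true run from event $k_0$ of each resource on.
\end{lem}
\begin{proof}
Fix a resource and an identifying word $w$. Almost surely $w$ occurs infinitely often. By Lemma \ref{lem:hyper}, it suffices to show that $x(k)$ lies in a given linear hyperplane only finitely often.

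By Lemma \ref{lem:steer}(i), there are $n$ words that map $\Sigma$ into small neighborhoods of the $n$ vertices. Pad them with zeros to a common length $p$. Every linear hyperplane misses one of the $n$ images. First let the decisions be independent with means $\lambda^j(x^*)$. As is usual for self-affine measures, reveal the $q=\lfloor k/(2p)\rfloor$ blocks of length $p$ before event $k$ in reverse order. The preimage of the hyperplane under the revealed blocks is a hyperplane. The next block maps $\Sigma$ off it with probability at least $\epsilon^{np}$. So, whatever $x(k-qp)$ is, the hitting probability is at most $(1-\epsilon^{np})^q$.

In the true run, consider the event that $x(k)$ hits the hyperplane and that all back-off probabilities in these blocks are within $\delta$ of $\lambda^j(x^*)$. Comparing word by word, its probability is at most
\[
\big((1+\delta/\epsilon)^{np}(1-\epsilon^{np})\big)^q .
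\]
For small $\delta$ this is summable in $k$. By Lemma \ref{lem:rate}, the condition on the probabilities holds for all large $k$.
\end{proof}

We use the following criterion of Kabanov, Liptser and Shiryaev.

\begin{thm}[Absolute continuity {\cite[Chapter VII, \S6]{Shi}}]\label{th:kls}
Let $P,Q$ be laws of a sequence with values in a finite set. Suppose that their conditional distributions $p_k,q_k$, given the past, are strictly positive. Then $Q\ll P$ if and only if $\sum_k\sum_b\big(\sqrt{p_k(b)}-\sqrt{q_k(b)}\big)^2<\infty$ holds $Q$-almost surely.
\end{thm}

\begin{thm}[A growing memory discloses finitely many derivatives]\label{th:jet}
Let $F,\tilde F$ satisfy Assumptions \ref{as:1} and \ref{as:2}. Let $x^*$ be the minimizer of $F$, and define $\kappa$ and $r$ by \eqref{eq:kappa}.
\begin{itemize}
\item[(i)] If some relabeling $\sigma$ satisfies
\begin{equation}\label{eq:jet}
\nabla F(x)-\nabla(\tilde F\circ\sigma)(x)=O(|x-x^*|^{r+1})\quad\text{on }\X,
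\end{equation}
then $F$ and $\tilde F$ are confusable.
\item[(ii)] Suppose $\gamma<1$, or $\gamma=1$ and $\mu>1/4$, so that $r=\lfloor1/\gamma\rfloor$. If no relabeling satisfies \eqref{eq:jet}, then $F$ and $\tilde F$ are separated.
\end{itemize}
\end{thm}
\begin{proof}
Let $\tilde\lambda_\sigma$ be the back-off probabilities of $\tilde F\circ\sigma$.

(i) Since $r\ge1$, the costs $F$ and $\tilde F\circ\sigma$ have the same $x^*$, $\Omega$ and $\mu$. Start both from $x$, and list the decisions in the order in which they are processed. The series in Theorem \ref{th:kls} is at most
\[
C\sum_{j,k}|\lambda^j(\zeta_k^j)-\tilde\lambda_\sigma^j(\zeta_k^j)|^2 .
\]
By Proposition \ref{prop:sum}(i), it is finite almost surely under both laws. The laws of the runs therefore have the same null sets, and so do those of the signals.

(ii) For each $\sigma$ choose $i,j$ such that $h=\tilde\lambda^j_{\sigma,i}-\lambda_i^j$ is not $O(|x-x^*|^{r+1})$. For a fixed integer $k_0$, restart \eqref{eq:gain} at event $k_0$ of each resource, from the allocation at that event. Once all resources have passed that event, this gives a substitute $\hat\zeta_k$ for $\zeta^j_k$. Since $a_l\ge1/(l+1)$, Lemma \ref{lem:est}(i) gives $|\hat\zeta_k-\zeta^j_k|=O(1/k)$. Summing over these $k$, put
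\[
D_Q=\sum_{k\le Q}h(\hat\zeta_k)^2,\qquad S_Q=\sum_{k\le Q}h(\hat\zeta_k)\big(b_i^j(k)-\lambda_i^j(\hat\zeta_k)\big).
\]

Under $F$, Proposition \ref{prop:sum}(ii) gives $D_Q\to\infty$. Moreover, $S_Q$ is a martingale with conditional variances summing to at most $D_Q$, plus a term that is $O(\sqrt{D_Q})$ by the Cauchy--Schwarz inequality. Hence $S_Q/D_Q\to0$. Under $\tilde F\circ\sigma$, the same description applies to $S_Q-D_Q$. Hence $S_Q/D_Q\to1$ on the event $D_Q\to\infty$.

Let $\mathcal A$ be the set of runs in which each resource uses its word $w$ infinitely often and meets $\mathcal H_w$ finitely often, and in which $D_Q\to\infty$ and $S_Q/D_Q\to0$ for all $\sigma,k_0$. Let $\tilde{\mathcal A}$ be the set of runs such that, for all $\sigma,k_0$, the run relabeled by $\sigma^{-1}$ has $D_Q$ bounded or $S_Q/D_Q\to1$. These Borel sets have probability one under $F$ and $\tilde F$, respectively, from every start.

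Suppose a run in $\mathcal A$ and a run in $\tilde{\mathcal A}$ have the same signal. As in Lemma \ref{lem:eventual}, they agree after a relabeling from some $k_0$ on. One sequence $S_Q/D_Q$ then tends to both $0$ and $1$, which is impossible. The two sets of signals are thus disjoint analytic sets, and Lusin's separation theorem provides a Borel set that separates them.
\end{proof}

When $\sigma$ is the identity, \eqref{eq:jet} says that $f_i$ and $\tilde f_i$ have the same derivatives of orders $1,\dots,r+1$ at $x_i^*$. Thus two derivatives are disclosed for $1/2<\gamma<1$, three for $1/3<\gamma\le1/2$, and so on. For an example with $\gamma=1$, take the family $f_i=\sum_j\big(p_i(x_i^j)^2/2+q_i(x_i^j)^4/4\big)$ with $p_i,q_i>0$, used in the experiments of \cite{ASWY}. Here $\mu\ge1$, and the first two derivatives at the optimum determine $p_i$ and $q_i$. Within this family, even the long-term average discloses the private parameters.

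\section{Conclusion}
The times of the capacity events determine the individual allocations of multi-resource AIMD from almost every start. With the finite averaging studied in \cite{AWYS}, they determine the costs everywhere, up to constants and relabeling, and bounded timing noise does not change this. With a growing memory, they determine only finitely many derivatives at the optimum.

Two questions remain. For $\gamma=1$ and $\mu\le1/4$, we proved that nothing beyond order $1+\lfloor1/(2\mu)\rfloor$ is determined, but not which of the lower derivatives are. Also, our results concern information only. The decoder searches over all words, and the test under timing noise waits for rare patterns. Whether either task can be done in time polynomial in $n$ is open.

\begin{thebibliography}{99}
\bibitem{ASWY} S.~E. Alam, R.~Shorten, F.~Wirth, and J.~Y. Yu, ``Distributed multi-resource allocation with little communication overhead,'' arXiv:1711.01977. See also ``Communication-efficient distributed multi-resource allocation,'' arXiv:1807.10860.
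\bibitem{AWYS} S.~E. Alam, F.~Wirth, J.~Y. Yu, and R.~Shorten, ``The convergence of finite-averaging of AIMD for distributed heterogeneous resource allocations,'' arXiv:2001.08083.
\bibitem{Wirth} F.~Wirth, S.~Stuedli, J.~Y. Yu, M.~Corless, and R.~Shorten, ``Nonhomogeneous place-dependent Markov chains, unsynchronised AIMD, and network utility maximization,'' arXiv:1404.5064.
\bibitem{AWY} S.~E. Alam, F.~Wirth, and J.~Y. Yu, ``Multi-resource allocation for federated settings: A non-homogeneous Markov chain model,'' arXiv:2104.12828.
\bibitem{Ferraro} P.~Ferraro, J.~Y. Yu, R.~Ghosh, S.~E. Alam, J.~Marecek, F.~Wirth, and R.~Shorten, ``On unique ergodicity of coupled AIMD flows,'' arXiv:2209.13273.
\bibitem{ASR} S.~E. Alam, D.~Shukla, and S.~Rao, ``A communication-efficient local differentially private algorithm in federated optimization,'' \emph{IEEE Access}, vol.~11, pp.~58254--58268, 2023.
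\bibitem{NS} P.~Nguyen and J.~Stern, ``The hardness of the hidden subset sum problem and its cryptographic implications,'' in \emph{CRYPTO}, 1999.
\bibitem{CG} J.-S. Coron and A.~Gini, ``A polynomial-time algorithm for solving the hidden subset sum problem,'' in \emph{CRYPTO}, 2020.
\bibitem{Lam} M.~Lam, G.-Y. Wei, D.~Brooks, V.~J. Reddi, and M.~Mitzenmacher, ``Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix,'' arXiv:2106.06089.
\bibitem{YJBL} W.~Yu, C.~Ji, J.~Bjerva, and Q.~Li, ``When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning,'' arXiv:2609.08476.
\bibitem{LR} T.~L. Lai and H.~Robbins, ``Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~56, 1981.
\bibitem{EKN} L.~Elsner, I.~Koltracht, and M.~Neumann, ``On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data,'' \emph{Linear Algebra Appl.}, vol.~130, 1990.
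\bibitem{Odl} A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, 1988.
\bibitem{BMP} A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{HH} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Shi} A.~N. Shiryaev, \emph{Probability}, 2nd ed. Springer, 1996.
\end{thebibliography}
\end{document}
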